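# Status Updating of Planar Random Walks via Beam-Limited Sensing and Communication: Asymptotic Freshness Region and Tracking Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how many moving sources an integrated sensing and communication (ISAC) base station can keep informed of their own positions, and how fresh that information can be. The $N$ sources follow independent planar Gaussian random walks. In each slot, the base station either looks for one source in a region of bounded area and arbitrary shape, or transmits a stored position. Both links suffer independent erasures, which the base station observes. We prove an explicit inequality that the average ages of information (AoI) satisfy for every $N$ and every adaptive policy. We then prove that this inequality is asymptotically sufficient as $N\to\infty$, provided that the link reliabilities are bounded below, the ratios of beam area to step variance are at least of order $N$, and the target ages are of order $N$. In particular, a source with step variance $\sigma^2$ per coordinate, beam area $A$, and sensing reliability $\lambda_s$ consumes more than a fraction $2\pi\sigma^2/(\lambda_sA)$ of all slots whenever its average AoI is finite, however rarely it is updated. For identical sources with fixed reliabilities, the largest number that can be served is asymptotic to $\lambda_sA/(2\pi\sigma^2)$ as $A/\sigma^2\to\infty$.

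**Index Terms**—Age of information, integrated sensing and communication, rearrangement inequalities, remote navigation, tracking capacity.

## I. Introduction

Integrated sensing and communication (ISAC) allows one base station to locate a vehicle and then tell the vehicle where it is [1]. The quality of this service can be measured by the age of information (AoI) at the vehicle [2]. Soleymani, Assaad, and Baras [3] modelled it as a choice, in every slot, between sensing a source and sending it an earlier measurement. They characterised the optimal policy by a monotone switching curve, and named explicit source dynamics and beamforming among the directions left open.

These two directions change the problem qualitatively. In [3], sensing succeeds with a fixed probability, so an old track is as easy to renew as a recent one. Under that assumption, round-robin service gives finite AoI to any number of sources. A base station with a narrow beam, however, must find a source before measuring it, and the region to be searched grows with the age of the track. Time spent on communication or on other sources therefore creates additional sensing work. The state of the decision problem now includes a posterior distribution for every source, and the action includes a subset of the plane. We show that, for planar Gaussian random walks with observed erasures, this problem has an explicit solution in the many-source limit.

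### A. Related Work

The closest earlier results come from three areas.

*1) Timely Sensing and Communication:* Ozel and Rafiee [4] studied joint scheduling of sensing and retransmissions. Zanni, Assaad, and Soleymani [5] extended [3] to a joint mode and to several sources, for which they developed index policies. Their sensing reliability does not depend on the age of the track. The argument that bounds average AoI through the update rate is standard, and we take it from Kadota *et al.* [6].

*2) Tracking in Integrated Sensing and Communication:* Fan *et al.* [7] coupled AoI with spatial uncertainty in a learning-based design. Wang *et al.* [8] analysed the time until a beam-limited network loses a Brownian target. Bakhshizadeh Mohajer *et al.* [9] studied limits of joint tracking and communication through stationary policies. In radar, van Keuk and Blackman [10] balanced the revisit interval against the number of beam positions needed to find a target. Our concern is the set of AoI vectors attainable over all scheduling and beam-placement policies, including the cost of recovering lost tracks.

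*3) Search and Paging:* It is classical that a stationary target should be sought in order of decreasing probability [11]. Brown [12] gave an algorithm for planning the search for a moving target, and Rose [13] optimised the timer between location updates in cellular paging. Closest in technique is the work of Hajek, Mitzel, and Yang [14], who used majorisation and Riesz's inequality to optimise paging and registration for random walks. Lemma 1 below is their rearrangement step. In their model, every search finishes before the mobile moves again. Here, the source moves between looks, a search may be suspended and resumed, and many searches share one beam.

### B. Contributions and Outline

Let source $i$ have step variance $\sigma_i^2$ per coordinate, beam area $A_i$, and link reliabilities $\lambda_{s,i}$ and $\lambda_{c,i}$. In the model of Section II, we prove that finite average ages $\bar\alpha_1,\dots,\bar\alpha_N$ always satisfy

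$$
\sum_{i=1}^N\frac{1}{2\bar\alpha_i}\left[\frac{1}{\lambda_{s,i}\big(1-e^{-A_i/(4\pi\sigma_i^2\bar\alpha_i)}\big)}+\frac1{\lambda_{c,i}}\right]\le 1. \tag{1}
$$

The proof rests on a search inequality for moving targets (Lemma 2). We also prove that every age vector satisfying (1) is attainable within a factor $1+o(1)$ as $N\to\infty$. This requires the reliabilities to be bounded below, each $A_i/\sigma_i^2$ to be at least of order $N$, and each target age to be of order $N$.

The $i$th term of (1) tends to the positive constant $2\pi\sigma_i^2/(\lambda_{s,i}A_i)$ as $\bar\alpha_i\to\infty$. Tolerating staler information therefore cannot remove the sensing load, and the base station has a finite tracking capacity.

Section II states the problem, and Section III proves the results. Section IV evaluates the limiting formulas, and Section V concludes.

## II. Problem Statement

We consider one base station and $N$ remote sources that cannot observe their own positions. The communication link and the freshness metric follow [3], while the sensing model accounts for motion and beam size.

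### A. System Model

Let $Z^i_k\in\mathbb R^2$ be the deviation of source $i$, in slot $k$, from a commanded trajectory known to the base station. We assume that $Z^i_0=0$ and

$$
Z^i_k=Z^i_{k-1}+\xi^i_k,\qquad \xi^i_k\sim\mathcal N(0,\sigma_i^2I_2),\quad \sigma_i>0.
$$

Write $|B|$ for the area of a Borel set $B$. In each slot $k\ge1$, the base station idles or takes one of two actions.

* **Sensing.** It selects a source $i$ and a Borel set $B$ with $|B|\le A_i$, where $0<A_i<\infty$. We call this a *look*. With probability $1-\lambda_{s,i}$, the look returns the erasure symbol $\varnothing$. Otherwise, it returns $Z^i_k$ if $Z^i_k\in B$, which we call a *detection*, and returns "absent" if $Z^i_k\notin B$. A look reveals nothing about other sources.
* **Communication.** It selects a source $i$ and sends the last detected position of that source. The packet arrives with probability $\lambda_{c,i}$, and the base station learns the outcome.

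Here $\lambda_{s,i},\lambda_{c,i}\in(0,1]$. All motion increments and link indicators are mutually independent. Communication does not depend on the position of the source, as is appropriate when the data beam is much wider than the radar beam. Removing the area constraint recovers the sensing model of [3].

### B. Freshness Metric

Let $\alpha^b_{i,k}$ and $\alpha^s_{i,k}$ be the ages of the information about source $i$ held by the base station and by the source, before the action in slot $k$. The subscript $k^+$ denotes their values after the action. A detection sets $\alpha^b_{i,k^+}=0$, and a successful transmission sets $\alpha^s_{i,k^+}=\alpha^b_{i,k}$. All other ages are unchanged by the action. Every age is zero at time $0^+$ and increases by one between $k^+$ and $k+1$. Thus $\alpha^b_{i,k}\le\alpha^s_{i,k}$. The average AoI of source $i$ is

$$
\bar\alpha_i:=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathsf E[\alpha^s_{i,k}].
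$$

### C. Decision-Making Problem

A policy chooses each action, including the set $B$, as a measurable function of past observations and an independent random seed. Let $f_s$ and $f_c$ be the upper limits of the expected fractions of slots used for sensing and communication. We seek the attainable vectors $(\bar\alpha_1,\dots,\bar\alpha_N)$ and the optimal cost

$$
J^\star:=\inf_{\text{policies}}\Big\{\sum_{i=1}^Nw_i\bar\alpha_i+c_sf_s+c_cf_c\Big\},
$$

where $w_i>0$ and $c_s,c_c\ge0$. This is the multi-source, long-run average counterpart of the objective in [3].

## III. Main Results

In this section, we first establish the converse and then construct a policy that meets it. Define

$$
\theta_i:=\frac{A_i}{2\pi\sigma_i^2},\qquad \rho_i:=\frac1{\lambda_{s,i}\theta_i},\qquad \rho:=\sum_{i=1}^N\rho_i,\qquad \phi(x):=\frac{x}{1-e^{-x}}.
$$

The parameter $\theta_i$ is the time scale on which source $i$ diffuses out of one beam. For a vector $\nu$ of positive update rates, define the sensing and communication loads

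$$
L_s(\nu):=\sum_{i=1}^N\rho_i\,\phi(\theta_i\nu_i),\qquad L_c(\nu):=\sum_{i=1}^N\frac{\nu_i}{\lambda_{c,i}}.
$$

Inequality (1) reads $L_s(\nu)+L_c(\nu)\le1$ with $\nu_i=1/(2\bar\alpha_i)$.

Since $\phi(x)=\frac x2+\frac x2\coth\frac x2$, the function $\phi$ is convex, and for $x>0$,

$$
\tfrac12\le\phi'(x)\le1,\qquad x\le\phi(x)\le1+x,\qquad 0\le\phi(x)-1-\tfrac x2\le\tfrac{x^2}{12}. \tag{2}
$$

We also use the function

$$
g_i(t):=\frac1{1-e^{-\theta_i/t}}=\frac t{\theta_i}\phi\Big(\frac{\theta_i}t\Big),\qquad g_i(0):=0.
$$

It is increasing. It is also subadditive, because $g_i(t)/t$ is decreasing.

The first two lemmas concern one source, so we drop the index $i$. Let $D_a$ be the closed disc of area $a$ centred at the origin. Let $\gamma_j$ be the law $\mathcal N(0,j\sigma^2I_2)$, with $\gamma_0$ the point mass at the origin. Then

$$
\gamma_j(D_a^c)=e^{-a/(2\pi\sigma^2j)}\quad(j\ge1),\qquad \gamma_0(D_a^c)=0. \tag{3}
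$$

A *mixture* is a finite nonnegative combination $\Gamma$ of the measures $\gamma_j$. For a finite measure $\mu$, we write $\mu\prec\Gamma$ if the total masses agree and $\mu(B)\le\Gamma(D_{|B|})$ for every Borel set $B$ of finite area.

We need Riesz's rearrangement inequality [15, Theorem 3.7]. For nonnegative integrable functions $u_1,u_2,u_3$ with symmetric decreasing rearrangements $u_1^*,u_2^*,u_3^*$, it states that

$$
\iint u_1(x)u_2(x-y)u_3(y)\,dx\,dy\le\iint u_1^*(x)u_2^*(x-y)u_3^*(y)\,dx\,dy.
$$

**Lemma 1** (cf. [14]). *If $\mu$ has a density and $\mu\prec\Gamma$ for a mixture $\Gamma$, then $\mu*\gamma_1\prec\Gamma*\gamma_1$.*

*Proof:* Convolution with $\gamma_1$ preserves mass. Let $u$ be the density of $\mu$. Fix $B$ with $0<|B|<\infty$, and put $h:=\mathbf 1_{D_{|B|}}*\gamma_1$. Riesz's inequality gives $(\mu*\gamma_1)(B)\le\int u^*h$.

The function $h$ is continuous, radial, and nonincreasing in the radius. For $r>0$, the set $\{h\ge r\}$ is therefore empty or a centred disc. On every centred disc,

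$$
\int_{D_a}u^*=\sup_{|E|\le a}\mu(E)\le\Gamma(D_a).
$$

Integrating over the levels $r$ gives $\int u^*h\le\int h\,d\Gamma=(\Gamma*\gamma_1)(D_{|B|})$. ∎

By (3), a source frozen at age $t$ is found after $g(t)$ unerased looks on average, if we sweep outwards through annuli of area $A$. The next lemma shows that spreading the looks over time cannot reduce this price.

**Lemma 2.** *Let $B_1,\dots,B_n$ be deterministic, possibly empty, Borel sets of area at most $A$. Let $T:=\min\{t\ge1:Z_t\in B_t\}$, with $T=\infty$ if there is no such $t\le n$. Then*

$$
\mathsf E\sum_{t=1}^{T\wedge n}\mathbf 1\{B_t\ne\emptyset\}\ \ge\ \mathsf E\big[g(T);\,T\le n\big], \tag{4}
$$

$$
\mathsf E\sum_{t=1}^{T\wedge n}|B_t|\ \ge\ 2\pi\sigma^2\,\mathsf E\big[T;\,T\le n\big]. \tag{5}
$$

*Proof:* Let $\mu_t(\cdot):=\Pr(Z_t\in\cdot\,,\,T>t)$, and let $S_t:=\Pr(T>t)$ be its mass.

*Step 1: A dominating mixture.* Set $p_{0,0}:=1$. For $1\le j\le t\le n$, define

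$$
p_{t,j}:=p_{t-1,j-1}\,e^{-|B_t|/(2\pi\sigma^2j)},\qquad p_{t,0}:=S_t-\sum_{j=1}^tp_{t,j}.
$$

We claim that $p_{t,0}\ge0$ and $\mu_t\prec\sum_{j=0}^tp_{t,j}\gamma_j$. This holds at $t=0$. If it holds at $t-1$, then

$$
\mu_{t-1}*\gamma_1\prec\sum_{j=1}^tp_{t-1,j-1}\gamma_j.
$$

Indeed, the two sides are equal for $t=1$, and Lemma 1 applies for $t\ge2$. For any Borel set $E$ of finite area, (3) now gives

$$
\begin{aligned}
\mu_t(E^c)&=(\mu_{t-1}*\gamma_1)\big((E\cup B_t)^c\big)\\
&\ge\sum_{j=1}^tp_{t-1,j-1}\,e^{-(|E|+|B_t|)/(2\pi\sigma^2j)}
=\sum_{j=1}^tp_{t,j}\,\gamma_j(D_{|E|}^c).
\end{aligned}
$$

Taking $E=\emptyset$ shows that $p_{t,0}\ge0$. The masses agree by construction, and $\gamma_0(D^c_{|E|})=0$. Taking complements proves the claim.

*Step 2: Conservation of mass.* Put $q_{t,j}:=p_{t-1,j-1}-p_{t,j}\ge0$. The definition of $p_{t,0}$ and a telescoping sum give, respectively,

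$$
\sum_{j=1}^tq_{t,j}=\Pr(T=t)+p_{t,0},\qquad \sum_{j=1}^{n-r}q_{r+j,j}\le p_{r,0}.
$$

Let $\psi\ge0$ be subadditive with $\psi(0)=0$. Since $\psi(j)\ge\psi(t)-\psi(t-j)$, we obtain

$$
\begin{aligned}
\sum_{t=1}^n\sum_{j=1}^tq_{t,j}\psi(j)
&\ge\sum_{t=1}^n\psi(t)\big(\Pr(T=t)+p_{t,0}\big)-\sum_{r=1}^n\psi(r)p_{r,0}\\
&=\mathsf E[\psi(T);\,T\le n].
\end{aligned} \tag{6}
$$

*Step 3: Choice of $\psi$.* From $|B_t|\le A$ and $1-e^{-x}\le x$, we have

$$
q_{t,j}\,g(j)\le p_{t-1,j-1}\mathbf 1\{B_t\neq\emptyset\},\qquad 2\pi\sigma^2j\,q_{t,j}\le p_{t-1,j-1}|B_t|.
$$

Moreover, $\sum_{j=1}^tp_{t-1,j-1}=\Pr(T\ge t)$. Applying (6) with $\psi=g$ gives (4), and applying it with $\psi(t)=2\pi\sigma^2t$ gives (5). ∎

We now apply the search inequality to adaptive policies.

**Theorem 1.** *For any $N$ and any parameters, consider a policy under which every $\bar\alpha_i$ is finite, and put $\nu_i:=1/(2\bar\alpha_i)$. The lower limit of the expected fraction of slots spent sensing source $i$ is at least $\rho_i\phi(\theta_i\nu_i)>\rho_i$. Moreover,*

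$$
f_s\ge L_s(\nu),\qquad f_c\ge L_c(\nu),\qquad L_s(\nu)+L_c(\nu)\le1.
$$

*In particular, if $\rho\ge1$, every policy leaves some source with infinite average AoI.*

*Proof:* Fix a source and drop its index. Among the first $n$ slots, let $I^s_n$ and $I^c_n$ count those used to sense it and to communicate with it. Let $K_n$ count its detections, and let $R_n$ count the transmissions that strictly reduce its AoI. Such transmissions carry distinct detections, so $R_n\le K_n$.

*Step 1: Rate of updates.* The slots $1,\dots,n$ split into at most $R_n+1$ runs. In each run, the source AoI starts at one or more and increases by one per slot. The Cauchy–Schwarz inequality gives

$$
\sum_{k=1}^n\alpha_k^s\ge\frac{n^2}{2(R_n+1)}.
$$

By Jensen's inequality, $\liminf_n\mathsf E[R_n]/n\ge\nu$. Each action is chosen independently of the current link indicators, so $\mathsf E[R_n]\le\lambda_c\mathsf E[I^c_n]$. Hence

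$$
\liminf_n\frac{\mathsf E[K_n]}n\ge\nu,\qquad \liminf_n\frac{\mathsf E[I_n^c]}n\ge\frac\nu{\lambda_c}. \tag{7}
$$

We also have $(\alpha^b_{n^+})^2/2\le\sum_{k\le n}\alpha^s_k$, which gives $\mathsf E[\alpha^b_{n^+}]=O(\sqrt n)$.

*Step 2: Reduction to deterministic sets.* Treat time zero as a detection time, without counting it in $K_n$. Fix $d<n$. Condition on the random seed, all link indicators, the paths of all other sources, and $Z_0,\dots,Z_d$. These variables determine whether $d$ is a detection time.

If it is, run the policy after time $d$ with the answer "absent" to every unerased look at this source. This produces a deterministic sequence of sets, where we take the empty set in slots with no such look. The sequence agrees with the actual unerased looks up to and including the next detection. The walk $Z_{d+t}-Z_d$ is independent of the conditioning variables, so Lemma 2 applies after translation by $Z_d$.

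Let $T_1,\dots,T_{K_n}$ be the completed intervals between detections. The expected number of unerased looks is $\lambda_s\mathsf E[I_n^s]$. Summing (4) over the detection times $d$ gives

$$
\lambda_s\mathsf E[I_n^s]\ge\mathsf E\sum_{l=1}^{K_n}g(T_l). \tag{8}
$$

*Step 3: The sensing load.* Convexity of $\phi$ gives

$$
g(t)\ge\frac t\theta\,\phi(\theta\nu)+\phi'(\theta\nu)(1-\nu t),\qquad t>0.
$$

Substitute this into (8), and use $\sum_lT_l=n-\alpha^b_{n^+}$. Since $\phi'>0$, Step 1 yields

$$
\liminf_n\frac{\mathsf E[I_n^s]}n\ge\frac{\phi(\theta\nu)}{\lambda_s\theta}. \tag{9}
$$

Finally, sum (9) and the second bound in (7) over the sources. Each slot carries at most one action, so the total is at most one. As $\phi>1$, this forces $\rho<1$. ∎

**Remark.** Theorem 1 remains valid if an erasure cannot be distinguished from "absent", since our base station can discard that distinction.

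A capacity limit also persists under stronger forms of integration. Suppose that communication is free, and that in slot $k$ every source $i$ may be sensed over an area $x_{i,k}A_i$, where $\sum_ix_{i,k}\le1$. If the average ages are finite, Step 2 with (5) in place of (4) gives $\sum_{k\le n}\mathsf E[x_{i,k}]\ge\rho_i(n-O(\sqrt n))$. Thus $\rho\le1$ is still necessary.

We turn to achievability. Periodic annular sweeps have the cost suggested by Lemma 2, but they occasionally miss a moving source. Other sources may be lost while the first is being recovered. To control the infinite-horizon average, we need a recovery rule that works from every state using only a small fraction of the slots.

Rescale the coordinates of each source so that $\sigma_i=1$ and $A_i=2\pi\theta_i$. For $v\ge1$ and $x\in\mathbb R^2$, define

$$
W(v,x):=\frac{(v+|x|^2)^2}{v},\qquad\text{so that}\qquad W\ge v,\quad \int_{\mathbb R^2}\frac{dx}{\pi W(v,x)}=1.
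$$

Fix $M\ge1$, and suppose that $\lambda_{s,i}\ge1/M$ and $\theta_i\ge N/M$ for all $i$. A *recovery look* at source $i$ in slot $k$ uses a disc of radius $\sqrt{N/M}$, whose area is at most $A_i$. The centre of this disc, relative to the last detected position, is drawn from the density $1/(\pi W(N+\alpha^b_{i,k},\cdot))$. This choice is in the spirit of randomised guessing [16].

The base station maintains a set $\mathcal L$ of *lost* sources. Each slot is independently declared a *recovery slot* with probability $\eta\in(0,1)$. In such a slot, the base station makes a recovery look at the lowest-indexed lost source, and removes it from $\mathcal L$ if it is detected. It idles if $\mathcal L$ is empty.

At the end of a slot, let $t_i$ and $x_i$ be the elapsed time and the displacement of source $i$ since its last detection. For $b>0$, define

$$
U:=\sum_{i\in\mathcal L}\beta_i\,W(N+t_i,x_i),\qquad \beta_i:=(1+b/N)^{N-i}\in[1,e^b].
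$$

**Lemma 3.** *Let $\kappa:=\eta/(9M^2)$. There is $b=b(M,\eta)$ such that the following holds for $N\ge b$. If $\mathcal L$ changes during the next slot only through the recovery rule, then the new value $U_+$ satisfies*

$$
\mathsf E[U_+^2\mid\text{the past, including all positions}]\le U^2-\tfrac14\kappa NU.
$$

*Proof:* All expectations are conditional on the past. The claim is trivial if $\mathcal L$ is empty, so let $i_0:=\min\mathcal L$.

*Step 1: Motion of one source.* Write $W=W(v,x)$, $W'=W(v+1,x+\xi)$, and $y=|x|^2/v$, where $\xi\sim\mathcal N(0,I_2)$. We have $\mathsf E|x+\xi|^2=|x|^2+2$ and $\mathsf E|x+\xi|^4=|x|^4+8|x|^2+8$. It follows that $\mathsf E W'\ge W/2$ and

$$
\mathsf EW'-W=5+\frac8{v+1}+\frac v{v+1}(8y-y^2)\le41-\frac{y^2}4,
$$

where we used $8y-y^2\le32-y^2/2$. The Gaussian Poincaré inequality, $\operatorname{Var}h(\xi)\le\mathsf E|\nabla h(\xi)|^2$, gives

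$$
\operatorname{Var}W'\le\frac{16\,\mathsf E(v+|x+\xi|^2)^3}{v^2}\le C_1(1+y)W
$$

for an absolute constant $C_1$.

*Step 2: Motion of all lost sources.* Let $U':=\sum_{i\in\mathcal L}\beta_iW_i'$ and $\bar U:=\mathsf EU'\ge U/2$. We have $\bar U^2-U^2\le2\bar U(\bar U-U)$ and $\beta_iW_i\le2\bar U$. By independence of the increments,

$$
\begin{aligned}
\mathsf E[U'^2]-U^2&=\bar U^2-U^2+\sum_{i\in\mathcal L}\beta_i^2\operatorname{Var}W_i'\\
&\le2\bar U\sum_{i\in\mathcal L}\beta_i\Big(41-\frac{y_i^2}4+C_1(1+y_i)\Big)
\le C_0\bar U\sum_{i\in\mathcal L}\beta_i
\end{aligned}
$$

for an absolute constant $C_0$. Choose $b:=4C_0/\kappa$. For $N\ge b$, we have $\sum_{i\ge i_0}\beta_i\le\beta_{i_0}(1+N/b)\le2N\beta_{i_0}/b$. Hence

$$
\mathsf E[U'^2]\le U^2+\tfrac12\kappa N\beta_{i_0}\bar U. \tag{10}
$$

*Step 3: The recovery look.* If $|z-x|^2\le N/M\le v$, then $v+|z|^2\le3(v+|x|^2)$, and so $W(v,z)\le9W(v,x)$. Given the new positions, source $i_0$ is therefore detected with probability at least

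$$
\eta\cdot\frac1M\cdot\frac{\pi N/M}{9\pi W'_{i_0}}=\frac{\kappa N}{W'_{i_0}}.
$$

A detection lowers $U'^2$ by at least $\beta_{i_0}W'_{i_0}U'$. Thus $\mathsf E[U_+^2]\le\mathsf E[U'^2]-\kappa N\beta_{i_0}\bar U$. Combining this with (10), $\beta_{i_0}\ge1$, and $\bar U\ge U/2$ proves the lemma. ∎

We next show that Theorem 1 is asymptotically exact, simultaneously for all ages and both resource fractions.

**Theorem 2.** *For every $M\ge1$ and $\varepsilon>0$, there is $N_0(M,\varepsilon)$ with the following property. Let $N\ge N_0$, and suppose that, for all $i$,*

$$
\lambda_{s,i},\lambda_{c,i}\ge1/M,\qquad\theta_i\ge N/M. \tag{11}
$$

*If $1/M\le N\nu_i\le M$ for all $i$ and $L_s(\nu)+L_c(\nu)\le1$, then some policy achieves*

$$
\bar\alpha_i\le\frac{1+\varepsilon}{2\nu_i}\ \text{ for all } i,\qquad f_s\le(1+\varepsilon)L_s(\nu),\qquad f_c\le(1+\varepsilon)L_c(\nu).
$$

*Proof:* It suffices to take $\varepsilon\le1$ and prove the bounds with $(1+\varepsilon)^2$ in place of $1+\varepsilon$. Below, $c$ and $C$ are positive constants depending only on $M$ and $\varepsilon$. Time is divided into frames of $F$ slots. We first choose $F$ large in terms of $M$ and $\varepsilon$, and then choose $N$ large in terms of $F$.

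*Step 1: A calendar of visits.* Put

$$
\eta:=\frac{\varepsilon}{8M},\qquad \tau_i:=\frac{1+\varepsilon}{\nu_i},\qquad h_{s,i}:=\frac{g_i(\tau_i)}{\lambda_{s,i}},\qquad h_{c,i}:=\frac1{\lambda_{c,i}}.
$$

Then $N/M\le\tau_i\le2MN$ and $1\le h_{s,i},h_{c,i}\le C$. For $e\in\{s,c\}$, let

$$
H_e:=\sum_i\frac{h_{e,i}}{\tau_i}=L_e\Big(\frac{\nu}{1+\varepsilon}\Big)\le L_e(\nu).
$$

By (2), both $L_s(\nu)$ and $L_c(\nu)$ are at least $\sum_i\nu_i\ge1/M$. Since $L_c$ is linear, $H_s+H_c\le1-4\eta$.

Partition the sources into at most $C$ nonempty classes, within each of which $\tau_i$, $h_{s,i}$, and $h_{c,i}$ vary by factors of at most $1+\eta/8$. Consider a class with $N'$ members and smallest period $\tau'$. In every frame, schedule its next

$$
n':=\Big\lceil\frac{N'F}{\tau'-2F}\Big\rceil
$$

members in cyclic order. For large $N$, we have $n'\le N'$. Put $G:=\lceil N'/n'\rceil$. Each member is first scheduled within $G$ frames, and its successive visits are between $G/2$ and $G$ frames apart. Moreover,

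$$
(G+1)F\le\tau'\le\tau_i \tag{12}
$$

for every member $i$.

For large $N$, we also have $\tau'/(\tau'-2F)\le1+\eta/8$. In every frame, and for large $F$, it follows that

$$
\sum_{i\text{ scheduled}}h_{e,i}\le(1+\eta/8)^3FH_e+C\le F(H_e+\eta),\qquad e\in\{s,c\}. \tag{13}
$$

In particular, a frame contains at most $F$ visits.

*Step 2: The policy.* Initially no source is lost. Recovery slots occur with probability $\eta$ and are used as in Lemma 3. The other slots of a frame carry out the scheduled visits, one after another, until the visits are complete or the frame ends. Unused slots are idle. A visit to source $i$ has two parts.

1. If the source was not lost at the start of the frame, sweep the sets $D_{A_i}$, $D_{2A_i}\setminus D_{A_i}$, $D_{3A_i}\setminus D_{2A_i},\dots$, centred at its last detected position. Repeat each erased look, and stop upon detection. We refer to all these sets as annuli.
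2. Whether or not the source was lost, transmit its latest detected position until the packet arrives.

At the end of the frame, add to $\mathcal L$ every source that was due a sweep and was not detected.

Let $\mathcal F_m$ consist of the observations before frame $m$ and the displacements of the lost sources at the start of that frame. A source that is not lost at this time has received no look since its last detection. Its subsequent increments have therefore affected no observation. Given $\mathcal F_m$, the displacements of these sources are independent, with laws $\mathcal N(0,t_iI_2)$. By (12), a source that is due a sweep has base-station age at most $\tau_i$ throughout the frame.

*Step 3: Most frames succeed.* Condition on $\mathcal F_m$. Consider an *ideal frame* with the same link indicators and recovery slots, in which the sources are frozen at their starting positions and the visits have no deadline.

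By (3), the index of the annulus containing source $i$ is geometric with mean at most $g_i(\tau_i)$. A geometric sum of independent, identically distributed geometric variables is again geometric. Including the intervening recovery slots, the sweep and transmission durations are thus independent geometric variables, with means at most $h_{s,i}/(1-\eta)$ and $h_{c,i}/(1-\eta)$.

There are at most $2F$ such variables, and each has mean at most $C$. By (13), their total mean is at most

$$
\frac{(1-2\eta)F}{1-\eta}\le(1-\eta)F.
$$

Chernoff's bound shows that the ideal visits last more than $F$ slots with probability at most $e^{-cF}$.

We next bound the probability that a source due a sweep changes annulus during the real frame. Its starting value of $|x_i|^2/2$ is exponential with mean $t_i$, and the annulus boundaries lie at $r\theta_i$ for $r\ge1$. For large $N$, we have $N^{3/4}\le\theta_i/2$. The probability of starting within $N^{3/4}$ of a boundary is zero if $t_i=0$, and is otherwise at most

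$$
2N^{3/4}\sum_{r\ge1}\frac{e^{-r\theta_i/(2t_i)}}{t_i}\le\frac{4N^{3/4}}{\theta_i}\le4MN^{-1/4}.
$$

The largest change of $|x_i|^2/2$ during the frame has expectation at most $F(2\sqrt{t_iF}+F)\le CF^2\sqrt N$. By Markov's inequality and a union bound, some source due a sweep changes annulus with probability at most $CF^3N^{-1/4}$.

Call the frame *good* if no such change occurs and the ideal visits last at most $F$ slots. In a good frame, the real and ideal visits coincide, so all visits are completed. For large $N$,

$$
\Pr(\text{frame $m$ is not good}\mid\mathcal F_m)\le\delta:=2e^{-cF}. \tag{14}
$$

*Step 4: Control of the lost sources.* Let $U_m$ be the value of $U$ at the start of frame $m$. Write $U_{m+1}=\tilde U_m+V_m$, where $V_m$ is the contribution of the sources declared lost at the end of the frame. Apply Lemma 3 in every slot, and retain the negative term from the first slot only. This gives

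$$
\mathsf E[\tilde U_m^2\mid\mathcal F_m]\le U_m^2-\tfrac14\kappa NU_m.
$$

For each source due a sweep, evaluate $W$ at the end of the frame using its last detection before the frame. Its displacement is conditionally Gaussian with variance at most $2MN$ per coordinate. This value of $W$ therefore has conditional $L^4$ norm at most $CN$.

There are at most $F$ such sources, their weights are at most $e^b\le C$, and $V_m=0$ in a good frame. Hölder's inequality and (14) give

$$
\mathsf E[V_m^2\mid\mathcal F_m]\le\zeta^2N^2,\qquad \zeta:=CF\delta^{1/4}.
$$

Note that $\zeta\to0$ as $F\to\infty$. Choose $F$ so that $\zeta\le\kappa/16$. By the Cauchy–Schwarz inequality, $\mathsf E[\tilde U_mV_m\mid\mathcal F_m]\le\zeta NU_m$. Hence

$$
\mathsf E[U_{m+1}^2\mid\mathcal F_m]\le U_m^2-\tfrac18\kappa NU_m+\zeta^2N^2.
$$

Since $U_1=0$, summation gives

$$
\frac1n\sum_{m=1}^n\mathsf E[U_m]\le\frac{8\zeta^2N}{\kappa}\qquad\text{for all }n. \tag{15}
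$$

*Step 5: The average AoI.* Fix a source $i$, and let $m_1<m_2<\cdots$ be its scheduled frames. Let $X_l$ be its source AoI at the end of frame $m_l$, with $X_0:=0$. Let $Y_l$ be its base-station age at the start of that frame if it is then lost, and zero otherwise. Note that $Y_1=0$.

In a good frame, $X_l\le F+Y_l$. In any frame, $X_l\le X_{l-1}+\tau_i$. Since $X_{l-1}$ is $\mathcal F_{m_l}$-measurable, (14) gives

$$
\mathsf EX_l\le F+\mathsf EY_l+\delta(\mathsf EX_{l-1}+\tau_i). \tag{16}
$$

The source can be declared lost only at the end of one of its scheduled frames. If it is lost at the start of frame $m_l$, it is therefore lost at the start of every frame $m$ with $m_{l-1}<m\le m_l$. At each such time, its age $t_i$ satisfies

$$
Y_l\le t_i+\tau_i\le2M(N+t_i)\le2MU_m.
$$

There are at least $G/2$ such frames, and $m_l\le lG$. By (15), the averages of $\mathsf EY_l$ are at most $32M\zeta^2N/\kappa$.

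The interval from the end of frame $m_l$ to the end of frame $m_{l+1}$ has at most $\tau_i$ slots. In its $r$th slot, the source AoI is at most $X_l+r$. The lengths of these intervals are deterministic and differ by a factor of at most two. Averaging (16), we conclude that

$$
\bar\alpha_i\le\frac{\tau_i+1}2+\frac2{1-\delta}\Big(F+\frac{32M\zeta^2N}\kappa+\delta\tau_i\Big).
$$

Since $\tau_i\ge N/M$, the right-hand side is at most $(1+\varepsilon)\tau_i/2=(1+\varepsilon)^2/(2\nu_i)$ when $F$, and then $N$, are large enough.

*Step 6: The resource fractions.* In an ideal frame, a visit to source $i$ uses on average at most $h_{s,i}$ sensing slots and $h_{c,i}$ communication slots. Frames that are not good add at most $\delta$ to each fraction, and recovery looks add at most $\eta$ to $f_s$. Taking $\delta\le\eta$ and using (13), we obtain

$$
f_e\le H_e+3\eta\le(1+\varepsilon)L_e(\nu),\qquad e\in\{s,c\}.
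$$

This proves the theorem. ∎

The two theorems relate the original decision problem to the convex programme

$$
\underline J:=\inf_{\nu>0}\Big\{\sum_i\frac{w_i}{2\nu_i}+c_sL_s(\nu)+c_cL_c(\nu)\ :\ L_s(\nu)+L_c(\nu)\le1\Big\}. \tag{17}
$$

**Corollary 1.** *For all parameters, $J^\star\ge\underline J$. Suppose in addition that (11) holds, $\rho\le1-1/M$, $1/M\le w_i\le M$, and $c_s,c_c\le MN^2$. Then $J^\star/\underline J\to1$ as $N\to\infty$, uniformly for fixed $M$.*

*Proof:* The first claim follows from Theorem 1. For the second, (2) shows that the rates $\nu_i=1/(4M^2N)$ are strictly feasible and give $\underline J\le3M^3N^2$. The feasible set is bounded, and the objective diverges as any rate tends to zero. A minimiser therefore exists. For some multiplier $\chi\ge0$, it satisfies

$$
\frac{w_i}{2\nu_i^2}=(c_s+\chi)\frac{\phi'(\theta_i\nu_i)}{\lambda_{s,i}}+\frac{c_c+\chi}{\lambda_{c,i}}.
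$$

By (2) and (11), the right-hand sides differ by factors of at most $2M$. Hence $\nu_i/\nu_j\le\sqrt{2M^3}$ for all $i,j$. Feasibility gives $\min_i\nu_i\le1/N$, and the cost bound gives $\max_i\nu_i\ge1/(6M^4N)$. All the numbers $N\nu_i$ thus lie in a compact subinterval of $(0,\infty)$ depending only on $M$. Theorem 2 applies with a larger value of $M$. ∎

**Corollary 2.** *Consider identical sources with fixed $\lambda_s$ and $\lambda_c$.*

1. *Let $N_{\max}$ be the largest number of sources for which some policy keeps all average ages finite. Then $N_{\max}<\lambda_sA/(2\pi\sigma^2)$, and the ratio of the two sides tends to one as $A/\sigma^2\to\infty$.*
2. *Let $N\to\infty$ with $\rho=N/(\lambda_s\theta)\in(0,1)$ fixed. The optimal value of $\frac1N\sum_i\bar\alpha_i$ is $(a(\rho)+o(1))N$, where $a(\rho)$ is the unique positive solution of*

$$
\frac1{\lambda_s\big(1-e^{-1/(2\lambda_s\rho a)}\big)}+\frac1{\lambda_c}=2a. \tag{18}
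$$

*Furthermore, $(1-\rho)\,a(\rho)\to\frac1{4\lambda_s}+\frac1{2\lambda_c}$ as $\rho\uparrow1$.*

*Proof:* The upper bound on $N_{\max}$ is the condition $\rho<1$ in Theorem 1. For any fixed $r\in(0,1)$, Corollary 1 with $w_i=1$ and $c_s=c_c=0$ gives finite ages to $N=\lfloor r\lambda_s\theta\rfloor$ sources once $\theta$ is large. This proves the first claim.

With the same weights and costs, symmetry and convexity show that (17) is solved by equal rates $\nu_i=1/(2Na)$ that make the constraint tight. This condition is

$$
\rho\,\phi\Big(\frac1{2\lambda_s\rho a}\Big)+\frac1{2\lambda_ca}=1,
$$

which is equivalent to (18). Its left-hand side decreases from infinity to $\rho$, so the solution is unique. Corollary 1 gives the second claim. Finally, (2) yields

$$
0\le(1-\rho)a-\frac1{4\lambda_s}-\frac1{2\lambda_c}\le\frac1{48\lambda_s^2\rho a}.
$$

The left inequality forces $a\to\infty$ as $\rho\uparrow1$, and the right inequality then gives the limit. ∎

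## IV. Numerical Analysis

In this section, we evaluate Corollary 2 for the reliabilities used in [3], namely $\lambda_s=0.30$ and $\lambda_c=0.35$. The values come from the limiting formulas and are not simulations. With $x:=1/(2\lambda_s\rho a)$, equation (18) has the parametric solution

$$
a=\frac1{2\lambda_s(1-e^{-x})}+\frac1{2\lambda_c},\qquad \rho=\frac1{2\lambda_sax},
$$

and the limiting sensing fraction is $\rho\,\phi(x)$.

**Table I.** Optimal performance in the many-source limit.

| $x$ | Load $\rho$ | Average AoI divided by $N$ | Sensing fraction |
|---|---|---|---|
| $\infty$ | 0 | 3.10 | 0.538 |
| 2 | 0.248 | 3.36 | 0.574 |
| 1 | 0.410 | 4.07 | 0.649 |
| 0.5 | 0.588 | 5.66 | 0.748 |
| 0.2 | 0.784 | 10.62 | 0.866 |
| 0.1 | 0.880 | 18.94 | 0.925 |

The first row corresponds to a constant sensing reliability. That approximation is within ten per cent at about a quarter of the tracking capacity, but it understates the optimal AoI by a factor of six at $\rho=0.88$. The converse also applies directly to finite systems. For example, if $A/\sigma^2=2000$, then $\lambda_s\theta\approx95.5$, and no policy can give finite average AoI to 96 sources.

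## V. Conclusions

In this paper, we determined the asymptotic freshness region of a beam-limited ISAC system serving planar Gaussian random walks over links with observed erasures. A search inequality gave a converse for every policy and every number of sources. Periodic sweeps combined with prioritised recovery met this converse for many sources, under the uniform parameter bounds of Theorem 2. Each source imposes a sensing load of at least $2\pi\sigma^2/(\lambda_sA)$ regardless of its freshness requirement, which limits the number of sources that a base station can support.

We have not determined the exact region for a fixed number of sources. It also remains to find matching bounds for unobserved missed detections, prescribed beam shapes, inertial motion, and beams that cover several sources at once.
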